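# Predictor-corrector interior-point algorithm for sufficient linear complementarity problems with an iteration bound given by the shape of the central path

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce a predictor-corrector (PC) interior-point algorithm (IPA) for linear complementarity problems (LCPs) with $P_*(\kappa)$-matrices. It needs the bound $\kappa$ and a well-centered feasible starting point. Suppose that the coordinates of the central path can be approximated, within a factor $\exp(\omega)$, by a total of $\Lambda$ pieces of the form $a$, $a\sqrt\mu$ or $a\mu$. We prove that the algorithm finds an exact solution in
$$O\big((1+4\kappa)\sqrt n\,\Lambda\,(\omega+\log(2n(1+4\kappa)))\big)$$
Newton steps, without assuming strict complementarity. It follows that, on every instance, its step count is within a factor polynomial in $n$, $\kappa$ and $d$ of that of any method following polynomial arcs of degree $d$ in a fixed wide neighbourhood.

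As an application, we consider separable convex quadratic programs with integer data, an optimal solution, and at most two nonzeros per column of the constraint matrix. We solve them with a number of arithmetic operations, comparisons and square roots that is polynomial in the number of variables alone. All bounds refer to exact arithmetic.

*Keywords:* predictor-corrector interior-point algorithm, $P_*(\kappa)$-linear complementarity problem, straight line complexity, quadratic generalized flow

*MSC:* 90C51, 90C33, 90C20

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the LCP asks for $z=(x,s)$ with
$$-Mx+s=q,\qquad xs=0,\qquad x,s\ge0. \tag{LCP}$$
Products, quotients and powers of vectors are componentwise, and $\mathbf e$ is the all-one vector. We write $\mathcal F$ for the set of nonnegative solutions of the linear equation, and $\mathcal F^+$ for the set of positive ones. The model contains linear programming (LP) and convex quadratic programming (QP).

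Kojima et al. [9] showed that $P_*(\kappa)$-LCPs can be solved in $O((1+\kappa)\sqrt n\log(n\mu^0/\epsilon))$ iterations, where $n\mu^0$ is the initial complementarity gap and $\epsilon$ the final one. Many search directions have since been derived from kernel functions and from algebraic equivalent transformations (AETs) of the central path. Darvay, Illés and Rigó [5] analysed a PC IPA based on a new type of AET and obtained a bound of the same order. In their experiments two different directions gave almost equal iteration counts, which were far below the bound and depended strongly on the instance. This raises two questions. How many steps does a given instance require, if direction and step length may be chosen freely? Can a single algorithm come close to this number on every instance?

Recent work has concentrated on the handicap. Ma, Végh and Vladu [10] obtained a square-root dependence on it, and E.-Nagy and Végh [6] replaced it by its optimum over diagonal rescalings. These bounds still depend on the accuracy or on the bit size of the data.

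For LP the two questions have been answered up to polynomial factors. Vavasis and Ye [15] gave an IPA whose iteration bound depends only on the constraint matrix. Allamigeon et al. [1] showed that piecewise linear logarithmic limits of the central path yield lower bounds. Allamigeon, Dadush, Loho, Natura and Végh [2] introduced the straight line complexity and gave an IPA that matches it up to a polynomial factor. Dadush et al. [3, 4] deduced a strongly polynomial algorithm for LPs with two nonzeros per column. For separable convex quadratic costs, Végh [16] gave a strongly polynomial algorithm for ordinary network flows.

Straight segments do not suffice for LCPs, even for monotone ones. A pair $x_i,s_i$ may behave like $\sqrt\mu$, and this restricts first-order methods to linear convergence [12]. Mizuno [11] and Stoer, Wechs and Mizuno [14] overcame the difficulty asymptotically, near the solution set. However, the same behaviour can occur on arbitrarily long intermediate parts of the path.

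In this paper we give a PC IPA that crosses such parts by a predictor arc which is quadratic in $\sqrt\mu$. Put $\chi=1+4\kappa$. Assuming that $\kappa$ and a well-centered feasible point are given, we prove the following.

* The number of main iterations is $O(\Lambda(\omega+\log 2n\chi))$, with $\Lambda$ and $\omega$ as in the abstract. Each takes $O(\chi\sqrt n)$ Newton steps (Theorem 4.6). For $\kappa=0$ this has the form of the LP bound in [2].
* If some curve of $K$ polynomial arcs of degree $d$ achieves the required reduction of the gap inside a fixed wide neighbourhood, our algorithm needs at most $K\cdot\mathrm{poly}(n,d,\log\chi)$ main iterations (Theorem 5.1). This holds whatever AET or kernel function generates the curve.
* An exact solution is reached after a number of iterations bounded in terms of $n$ and $\kappa$ only (Theorem 5.3).

We then treat separable convex QPs with integer data, an optimal solution and at most two nonzeros per column. These include quadratic generalized flow problems. We solve them in a number of operations polynomial in the number of variables, and no starting point has to be supplied (Theorem 5.4). Throughout, an *operation* is an exact arithmetic operation, a comparison or a square root. We do not bound the bit size of intermediate numbers. To our knowledge, these results are new already for convex QP.

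The complexity measure is modelled on that of [2]. Our predictor and its analysis are different: they use bases of large volume instead of layered least squares. In the application we follow the plan of [3], covering circuits by few walks. The additional difficulty there is a third kind of bottleneck, created by the quadratic costs.

Section 2 collects the facts about the central path and defines $\Lambda$. Section 3 states the algorithm and Section 4 analyses it. Section 5 derives the consequences, and Section 6 lists open questions.

## 2. Linear complementarity problems with $P_*(\kappa)$-matrices

### 2.1. Sufficient matrices and the central path

We split vectors $h\in\mathbb R^{2n}$ as $h=(h',h'')$ and put $W=\{h: h''=Mh'\}$. The matrix $M$ is a $P_*(\kappa)$-matrix if
$$\sum_i h_i'h_i''\ \ge\ -4\kappa\sum_i\max\{0,h_i'h_i''\}\qquad\text{for all } h\in W. \tag{1}$$
We assume (1) and $\mathcal F^+\ne\emptyset$. Then (LCP) has a solution, and for each $\mu>0$ there is a unique $z(\mu)=(x(\mu),s(\mu))\in\mathcal F^+$ with $x(\mu)s(\mu)=\mu\mathbf e$, see [9]. The next two estimates are standard.

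**Lemma 2.1.** *If $z\in\mathcal F$ and $\mu>0$, then $\sum_{j=1}^{2n} z_j/z_j(\mu)\le\chi(n+x^Ts/\mu)$. In particular, $x^Ts\le2n\mu$ implies $z\le3n\chi\, z(\mu)$. If in addition $xs\ge\beta\mu\mathbf e$, then $z\ge\beta z(\mu)/(3n\chi)$.*

*Proof.* We have
$$(x_i-x_i(\mu))(s_i-s_i(\mu))=x_is_i+\mu-\mu\Big(\frac{x_i}{x_i(\mu)}+\frac{s_i}{s_i(\mu)}\Big)\le x_is_i+\mu .$$
By (1), the sum of these products is at least $-4\kappa(x^Ts+n\mu)$. This gives the first two claims. The last follows from $x_i\ge\beta\mu/s_i$ and $s_i\ge\beta\mu/x_i$. ∎

### 2.2. Scaled Newton system

For $z>0$ and $r\in\mathbb R^n$ consider the system
$$zu\in W,\qquad u'+u''=r. \tag{2}$$

**Lemma 2.2.** *System (2) has a unique solution $u$. With $v=\sqrt{xs/\mu}$ it satisfies $\|vu'\|^2+\|vu''\|^2\le\chi\|vr\|^2$. If $\frac12\mathbf e\le v^2\le\frac32\mathbf e$, then $\|u\|\le\sqrt{3\chi}\,\|r\|$.*

*Proof.* The positive components of $v^2u'u''$ sum to at most $\|vr\|^2/4$. Hence (1) gives $(vu')^T(vu'')\ge-\kappa\|vr\|^2$, and both estimates follow. They show that $u\mapsto u'+u''$ is injective on the $n$-dimensional space $\{u:zu\in W\}$, so it is bijective. ∎

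### 2.3. Bases and scaled tableaux

Let $G$ be a $2n\times n$ matrix whose columns span $W$. A set $B\subset\{1,\dots,2n\}$ of size $n$ is a *basis* if the row submatrix $G_B$ is nonsingular. It need not be complementary.

We attach to each point a coordinate $z_0=1$ and put $B_0=B\cup\{0\}$. The equation $s=Mx+q$ is then equivalent to
$$z_j=\sum_{k\in B_0}\hat T_{jk}z_k,\qquad j=0,\dots,2n,$$
for a unique matrix $\hat T$ whose rows indexed by $B_0$ form the identity. For $\zeta>0$ with $\zeta_0=1$ define
$$T^B(\zeta)_{jk}=\hat T_{jk}\frac{\zeta_k}{\zeta_j},\qquad \operatorname{vol}_\zeta(B)=\frac{|\det G_B|}{\prod_{k\in B}\zeta_k}.$$
If $z\in\mathcal F^+$, then $T^B(z)\mathbf e=\mathbf e$. By Cramer's rule, replacing $k\in B$ by $j\notin B_0$ multiplies the volume by $|T^B(\zeta)_{jk}|$. The following construction is essentially due to Knuth [8].

**Lemma 2.3.** *For $z\in\mathcal F^+$ one can find, in $O(n^3\log 2n)$ operations, a basis $B$ with $|T^B(z)_{jk}|\le2$ for all $j$ and all $k\in B$. The maximum absolute row sum then satisfies $\|T^B(z)\|_\infty\le5n$.*

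*Proof.* Process the columns of $\operatorname{diag}(z)^{-1}G$ in turn. Divide the current column by an entry of largest absolute value, and eliminate the row of that entry from the later columns. All maximal minors change by a common factor. In the resulting matrix the entries lie in $[-1,1]$ and the pivot rows form a unit triangular matrix. By Hadamard's inequality, these rows form a basis whose volume is at least $n^{-n/2}$ times the maximum.

While some tableau entry with $k\in B$ exceeds 2 in absolute value, make the corresponding exchange. Each exchange costs $O(n^2)$ operations and at least doubles the volume. Finally, $T^B(z)\mathbf e=\mathbf e$ bounds the entries of column $0$ by $2n+1$. ∎

### 2.4. Monomial complexity of the central path

In this paper a *monomial* is a function $a\mu^\alpha$ with $a>0$ and $\alpha\in\{0,\frac12,1\}$. A *broken monomial* is a continuous function that equals a monomial on each of finitely many intervals covering its domain. These intervals are its *pieces*.

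**Definition 2.4.** Let $0\le\epsilon<\mu^0$ and $\omega\ge0$. The *monomial complexity* $\Lambda(\omega,\epsilon)$ is the least total number of pieces of broken monomials $\psi_1,\dots,\psi_n$ such that
$$\big|\log x_i(\mu)-\log\psi_i(\mu)\big|\le\omega\qquad\text{for all } i \text{ and all }\mu\in(\epsilon,\mu^0].$$
It is infinite if no such functions exist.

Clearly $\Lambda(\omega,\epsilon)\ge n$. For upper bounds we use *caps*, by which we mean functions $\min\{a,b\sqrt\mu,c\mu\}$ with $a,b,c\in(0,\infty]$. Positive multiples and minima of caps are caps. By distributivity, the minimum of a maximum of $R$ caps and a maximum of $R'$ caps is a maximum of $RR'$ caps. An empty maximum is $0$.

**Lemma 2.5.** *A finite-valued maximum of $R\ge1$ caps is a broken monomial with at most $9R$ pieces.*

*Proof.* The breakpoints of the caps cut the axis into at most $2R+1$ intervals. On each of them the function is a maximum of at most three monomials, so it has at most three pieces. ∎

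## 3. New PC IPA for $P_*(\kappa)$-LCPs

We use the neighbourhoods
$$\mathcal N(\tau,\mu)=\{z\in\mathcal F^+:\|xs/\mu-\mathbf e\|\le\tau\}$$
and the parameters
$$\tau=\frac1{16\chi},\qquad\theta=\frac\tau{\sqrt n},\qquad\delta=\frac\tau{6n^{3/2}}.$$

The predictor first estimates which power of $\mu$ each coordinate follows. It solves (2) with $r=\mathbf e$, which is the affine-scaling system up to sign, and rounds $u_i'$ to a nearest value $\alpha_i\in\{0,\frac12,1\}$. It then sets $\alpha_{n+i}=1-\alpha_i$ and $\alpha_0=0$.

Next it computes $B$ and $T=T^B(z)$ by Lemma 2.3. The basic coordinates are multiplied by $t^{\alpha_k}$, and the others are determined by $s=Mx+q$:
$$z^p_j(t)=z_j\sum_{k\in B_0}T_{jk}\,t^{\alpha_k},\qquad 0\le t\le1. \tag{3}$$
Here $0^0=1$. The arc (3) is a polynomial of degree at most two in $\sqrt t$.

The step length is determined by the matrix $T(t)=T^B(zt^\alpha)$, whose entries are $T_{jk}t^{\alpha_k-\alpha_j}$. We call $t\in(0,1]$ *admissible* if
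$$|T(t)_{jk}-T_{jk}|\le\delta\qquad\text{for all }j,k. \tag{4}$$
The admissible values form an interval containing 1. Its infimum $t^+$ is the largest of $0$ and the numbers
$$\Big(\frac{|T_{jk}|}{|T_{jk}|+\delta}\Big)^{\frac1{\alpha_j-\alpha_k}}\quad(\alpha_j>\alpha_k),\qquad
\Big(1-\frac\delta{|T_{jk}|}\Big)^{\frac1{\alpha_k-\alpha_j}}\quad(\alpha_j<\alpha_k,\ |T_{jk}|>\delta).$$
All exponents in these expressions are 1 or 2.

---

**Algorithm 3.1: PC IPA with a monomial predictor**

*Input:* $\kappa$ satisfying (1), a point $z^0\in\mathcal N(\tau,\mu^0)$, and $0\le\epsilon<\mu^0$.

Set $z:=z^0$ and $\mu:=\mu^0$. While $\mu>\epsilon$, perform the following *main iteration*.

1. *(Predictor step.)* Compute $\alpha$, $B$, $T$ and $t^+$. If $t^+=0$, return $z^p(0)$. Otherwise set $z:=z^p(t^+)$ and $\mu:=t^+\mu$.
2. *(Corrector steps.)* Repeat $\lceil1/\theta\rceil$ times: set $\mu:=(1-\theta)\mu$, solve (2) with $r=\mu/(xs)-\mathbf e$, and set $z:=z+zu$.

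Return $z$.

---

The algorithm uses neither $\omega$ nor the functions $\psi_i$.

## 4. Analysis of the PC IPA

### 4.1. The corrector step

**Lemma 4.1.** *If $z\in\mathcal N(2\tau,\mu)$, one corrector step gives a point of $\mathcal N(\tau,(1-\theta)\mu)$. The corrector steps of a main iteration decrease $\log\mu$ by at least 1.*

*Proof.* Let $\mu'=(1-\theta)\mu$ and $v^2=xs/\mu'$. Then $\|v^2-\mathbf e\|\le3\tau/(1-\theta)\le4\tau$. Since $vr=(\mathbf e-v^2)/v$, we get $\|vr\|^2\le32\tau^2$. Lemma 2.2 yields $\|v^2u'u''\|\le16\chi\tau^2=\tau$.

At the point $z+\lambda zu$ with $0\le\lambda\le1$, the complementarity products divided by $\mu'$ equal
$$(1-\lambda)v^2+\lambda\mathbf e+\lambda^2v^2u'u''>0.$$
So no coordinate vanishes along the step, and $\lambda=1$ gives the first claim. The second follows from $\log(1-\theta)\le-\theta$. ∎

### 4.2. Decomposition of the central path

We cut the path into parts on which the exponents are fixed and one basis has maximum volume. A general parameter $\xi$ is allowed, because Section 5.1 needs it.

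**Definition 4.2.** Let $d\ge1$ be an integer. An *$(\omega,d)$-stretch* consists of a closed interval $I$ with endpoints $\xi_1<\xi_2\le\infty$, a function $\mu:I\to(0,\infty)$, and positive vectors
$$\zeta(\xi)=\bar\zeta\exp(-\sigma\xi),\qquad \sigma\in\{0,1,\dots,d\}^{2n},$$
with the following properties:

1. $|\log z_j(\mu(\xi))-\log\zeta_j(\xi)|\le\omega$ for all $j$ and all $\xi\in I$;
2. one basis $B^*$ maximizes $\operatorname{vol}_{\zeta(\xi)}$ for all $\xi\in I$.

We put $\zeta_0=1$ and $\sigma_0=0$.

**Lemma 4.3.** *Let $\ell:I\to\mathbb R^{2n}$ be continuous and piecewise linear, with slopes in $\{0,-1,\dots,-d\}$. Let $S<\infty$ be the sum of the absolute values of all slope changes in all coordinates. If $\|\log z(\mu(\xi))-\ell(\xi)\|_\infty\le\omega$ on $I$, then $I$ is a union of at most $2S+nd+1$ intervals that are $(\omega,d)$-stretches.*

*Proof.* Put $\zeta=\exp\ell$ and
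$$\Phi(\xi)=\max_B\log\operatorname{vol}_{\zeta(\xi)}(B)=\max_B\Big(\log|\det G_B|-\sum_{k\in B}\ell_k(\xi)\Big).$$
This function is piecewise linear, with integer slopes in $[0,nd]$. It is convex between consecutive breakpoints of $\ell$.

At a breakpoint of $\ell$, take a basis that is optimal immediately to its left. The right slope of $\Phi$ is at least the right slope for this basis. Hence the slope of $\Phi$ drops by at most the total slope change of $\ell$ at that point.

The total decrease of the slope of $\Phi$ is therefore at most $S$, and its total increase is at most $nd+S$. So $\Phi$ has at most $nd+S$ breakpoints besides the at most $S$ breakpoints of $\ell$. On an interval where both $\ell$ and $\Phi$ are linear, a basis that is optimal at an interior point is optimal throughout. ∎

### 4.3. The predictor step

The predictor is safe whether or not the exponents were estimated correctly.

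**Lemma 4.4.** *Let $z\in\mathcal N(\tau,\mu)$. If $t$ is admissible, then $z^p(t)\in\mathcal N(2\tau,t\mu)$. If $t^+=0$, then $z^p(0)$ solves (LCP).*

*Proof.* By (3), $z^p(t)=zt^\alpha\,(T(t)\mathbf e)$. By (4) and $T\mathbf e=\mathbf e$, each component of $T(t)\mathbf e$ is within $2n\delta$ of 1. Thus $z^p(t)\in\mathcal F^+$.

Since $\alpha_i+\alpha_{n+i}=1$, each component of $x^p(t)s^p(t)/(t\mu)$ differs from that of $xs/\mu$ by at most $6n\delta$. The Euclidean norm of the difference is at most $6n^{3/2}\delta=\tau$. The second claim follows by letting $t\to0$. ∎

The next lemma is the main step. Its bound does not depend on the length of the stretch.

**Lemma 4.5.** *For every $(\omega,d)$-stretch, at most $O(d(\omega+\log2n\chi))$ main iterations start with a parameter in $\mu(I)$.*

*Proof.* Put $\eta=\delta/(60n^2)$ and $E=6n\chi\exp(\omega)$. Let $D=5\omega+C\log2n\chi$, where the absolute constant $C$ is so large that
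$$2(n+1)^2E^2\exp(\omega-D)\le\eta. \tag{5}$$

*Step 1: reduction to long stretches.* Since $x_i(\mu)s_i(\mu)=\mu$, there are constants $c_i$ with
$$|\log\mu(\xi)-c_i+(\sigma_i+\sigma_{n+i})\xi|\le2\omega\qquad\text{on }I. \tag{6}$$
By Lemma 4.1, a subinterval of length $l$ therefore accounts for at most $2dl+4\omega+1$ main iterations. So we may assume $\xi_2-\xi_1>2D>8\omega$.

Now (6) forces the integer $\rho=\sigma_i+\sigma_{n+i}$ to be independent of $i$. If $\rho=0$, the claim follows from (6). Otherwise put $\bar\alpha=\sigma/\rho$, so that $\bar\alpha_i+\bar\alpha_{n+i}=1$.

Let $I'$ be obtained from $I$ by removing a part of length $D$ at each finite end. The removed parts account for $O(dD)$ iterations. Consider the first main iteration, if there is one, that starts with parameter $\mu(\xi)$ for some $\xi\in I'$. Let $z$ be its starting point. By Lemma 2.1, all components of $z/\zeta(\xi)$ lie in $[1/E,E]$.

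*Step 2: the tableau of $B^*$ almost splits.* Since $B^*$ has maximum volume, the entries of $T^{B^*}(\zeta(\cdot))$ in the columns $k\in B^*$ have absolute value at most 1 on $I$. Substituting the central point into the tableau equations and using property 1, we see that the entries of column $0$ have absolute value at most $(n+1)\exp(\omega)$.

Call an entry $(j,k)$ *mixed* if $\sigma_j\ne\sigma_k$. As a function of the parameter $\xi'$, it is proportional to $\exp((\sigma_j-\sigma_k)\xi')$. For $\xi'\in I'$, compare it with its value at $\xi'+D$ or $\xi'-D$. This bounds its absolute value by $(n+1)\exp(\omega-D)$.

For $\xi'\in I'$ with $\xi'\ge\xi$, put
$$t=\exp(-\rho(\xi'-\xi)),\qquad Y(t)=T^{B^*}(zt^{\bar\alpha}).$$
We have $zt^{\bar\alpha}/\zeta(\xi')=z/\zeta(\xi)$. Hence, by (5), the absolute values of the mixed entries in any row of $Y(t)$ sum to at most $\eta/2$. The other entries do not depend on $t$, so
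$$\|Y(t)-Y(1)\|_\infty\le\eta. \tag{7}$$

*Step 3: the algorithm finds the exponents.* Let $f:[0,1]\to[-1,1]$ satisfy $f(0)=0$, and put $u^f=Y(1)f(\bar\alpha_{B^*_0})$. Its coordinate $0$ vanishes, so after deleting this coordinate we have $zu^f\in W$. The rows of $Y(1)$ sum to one, whence
$$|u^f_j-f(\bar\alpha_j)|=\Big|\sum_kY(1)_{jk}\big(f(\bar\alpha_k)-f(\bar\alpha_j)\big)\Big|\le\eta .$$

First let $f$ vanish on $\{0,\frac12,1\}$ and equal $\operatorname{sign}(a-\frac12)$ at every other $a$. Then $f(\bar\alpha_i)+f(\bar\alpha_{n+i})=0$, and Lemma 2.2 applied to $u^f$ gives
$$\|f(\bar\alpha)\|_\infty\le\eta+2\eta\sqrt{3n\chi}<\tfrac14 .$$
Thus every $\bar\alpha_j$ belongs to $\{0,\frac12,1\}$.

Next let $f(a)=a$, and let $u$ solve (2) with $r=\mathbf e$. Applying Lemma 2.2 to $u-u^f$ gives $\|u-\bar\alpha\|_\infty<\frac14$ in the same way. So the rounding in the algorithm returns $\alpha=\bar\alpha$.

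*Step 4: the values $t$ of Step 2 are admissible.* The columns of $T(t)$ and of $Y(t)$ span the same space, and these matrices contain the identity in the rows $B_0$ and $B_0^*$, respectively. With subscripts denoting row submatrices, it follows that
$$Y(1)\,T_{B_0^*}=T,\qquad T(t)\,Y(t)_{B_0}=Y(t).$$
Put $\Delta=(Y(t)-Y(1))T_{B^*_0}$. By (7) and Lemma 2.3, $\|\Delta\|_\infty\le5n\eta\le\frac12$. Multiplying the second identity by $T_{B_0^*}$ gives $T(t)(\mathrm{Id}+\Delta_{B_0})=T+\Delta$, that is,
$$(T(t)-T)(\mathrm{Id}+\Delta_{B_0})=\Delta-T\Delta_{B_0}.$$
Therefore $\|T(t)-T\|_\infty\le2(1+5n)\,5n\eta\le\delta$, which proves (4).

If $\xi_2=\infty$, then $t^+=0$ and the algorithm stops. Otherwise $t^+\le\exp(-\rho(\xi_2-D-\xi))$. By (6), after the predictor step $\log\mu$ exceeds $\inf_I\log\mu(\cdot)$ by at most $\rho D+4\omega$. Since $\rho\le 2d$, only $O(dD)$ later iterations can start in $\mu(I)$. ∎

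### 4.4. Complexity bound

**Theorem 4.6.** *Let $M$ be a $P_*(\kappa)$-matrix, $z^0\in\mathcal N(\tau,\mu^0)$ and $0\le\epsilon<\mu^0$. Algorithm 3.1 is well defined, and for every $\omega\ge0$ it performs at most*
$$O\big(\Lambda(\omega,\epsilon)\,(\omega+\log2n\chi)\big)$$
*main iterations. Each solves $O(\chi\sqrt n)$ Newton systems and takes $O(\chi n^{3.5})$ operations. The output lies in $\mathcal F$ and satisfies $x^Ts\le2n\epsilon$. For $\epsilon=0$ it is an exact solution.*

*Proof.* By Lemmas 4.1 and 4.4, every main iteration starts in $\mathcal N(\tau,\mu)$ and the output is as claimed. The cost of an iteration follows from Lemma 2.3 and the value of $\theta$.

Take $\psi_1,\dots,\psi_n$ as in Definition 2.4, extended continuously to $\epsilon$ if $\epsilon>0$. Set
$$\mu(\xi)=\mu^0\exp(-2\xi),\qquad \ell_i=\log\psi_i(\mu(\xi)),\qquad\ell_{n+i}=\log\mu(\xi)-\ell_i .$$
Lemma 4.3 applies with $d=2$ and $S\le4\Lambda(\omega,\epsilon)$. Since $\Lambda(\omega,\epsilon)\ge n$, it covers $(\epsilon,\mu^0]$ by $O(\Lambda(\omega,\epsilon))$ stretches. Lemma 4.5 gives the bound. ∎

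## 5. Consequences of the complexity bound

### 5.1. Comparison with other path-following algorithms

For $0<\beta\le1$ let
$$\mathcal D(\beta)=\{z\in\mathcal F^+: xs\ge\beta\,(x^Ts/n)\,\mathbf e\}$$
be the wide neighbourhood. An *arc of degree $d$* is a map from $[0,1]$ to $\mathbb R^{2n}$ whose coordinates are polynomials of degree at most $d$.

**Theorem 5.1.** *Under the assumptions of Theorem 4.6, suppose that a continuous curve made of $K$ arcs of degree $d$ joins a point with $x^Ts\ge n\mu^0$ to a point with $x^Ts\le n\epsilon$. Suppose that it lies in $\mathcal D(\beta)$, except possibly for its last point. Then Algorithm 3.1 performs at most*
$$O\big(Kn^2d^3\,(d+\log(2n\chi/\beta))\big)$$
*main iterations. For $d=1$ it performs at most $O(Kn\log(2n\chi/\beta))$.*

*Proof.* Along the curve, $x^Ts/n$ takes every value in $(\epsilon,\mu^0]$. It therefore suffices to count the iterations whose starting parameter is attained on a single arc $\tilde z(r)$, $r\in[0,1]$.

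The coordinates of $\tilde z$ have at most $2nd$ complex roots in total. Let $\Theta$ consist of $0$, $1$ and, for each root, the nearest point of $[0,1]$. Cut $[0,1]$ at the points of $\Theta$ and at the midpoints between consecutive ones. Each of the resulting $O(nd)$ intervals $J$ has an endpoint $r_0\in\Theta$ that is a nearest point of $\Theta$ for all $r\in J$.

For $r\in J$ and every root $\lambda$ we have $|r-\lambda|\ge|r-r_0|$. By the triangle inequality, $|r-\lambda|$ is then within a factor 2 of $\max\{|r-r_0|,|r_0-\lambda|\}$.

Parametrize $J\setminus\{r_0\}$ by $\xi=-\log|r-r_0|$, and let $\mu(\xi)=\tilde x^T\tilde s/n$. Factoring the polynomial $\tilde z_j$, we find that $\log\tilde z_j$ is within $d$ of
$$\ell_j(\xi)=\text{const}+\sum_{\lambda:\ \tilde z_j(\lambda)=0}\max\{-\xi,\ \log|r_0-\lambda|\},$$
where roots are counted with multiplicity and $\log0=-\infty$.

By Lemma 2.1, the hypothesis of Lemma 4.3 holds with $\omega=d+\log(3n\chi/\beta)$ and $S\le2nd$. So $J$ yields $O(nd)$ stretches, and Lemma 4.5 applies to each of them. Each omitted point of $\Theta$ accounts for at most one iteration. This proves the first bound.

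If $d=1$, the roots are real and lie outside $(0,1)$. Then $\Theta=\{0,1\}$, and there are only two intervals $J$. ∎

In the opposite direction, algorithms that use straight segments can be worse than ours by an unbounded factor. The following example is an instance of the phenomenon described in [12].

**Example 5.2.** Let $M=\operatorname{diag}(1,0)$ and $q=(0,1)$. Then $x(\mu)=(\sqrt\mu,\mu)$ and $\Lambda(0,0)=2$. So Algorithm 3.1 finds the solution in $O(1)$ steps.

On $\mathcal D(\beta)$ we have $\beta/2\le x_1^2/x_2\le2/\beta$. Suppose a segment in $\mathcal D(\beta)$ joins $x$ to $\bar x$, where $\bar x_1=\rho x_1$ and $0<\rho<1$. At the point $\rho x+(1-\rho)\bar x$, the ratio $x_1^2/x_2$ is at most $4\rho$ times its initial value. Hence $\rho\ge\beta^2/16$. For fixed $\beta$, the number of segments needed therefore grows like $\log(\mu^0/\epsilon)$ at least.

### 5.2. Finite termination

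**Theorem 5.3.** *Under the assumptions of Theorem 4.6 with $\epsilon=0$, Algorithm 3.1 finds an exact solution in $O(n4^n\log2n\chi)$ main iterations, for every $q$ and every $\mu^0$.*

*Proof.* Fix a solution $z^*$. Lemma 2.1 gives $z^*\le n\chi\,z(\mu)$. A nonzero vector of $W$ is *elementary* if its support is minimal. Up to positive scaling there are at most $2\cdot4^n$ such vectors.

For each elementary $h$ that is a feasible direction at $z^*$, let $\lambda_h(\mu)$ be the supremum of the numbers $\lambda\ge0$ satisfying
$$z^*+\lambda h\ge0,\qquad\lambda\sum_i\big(x_i^*|h_i''|+s_i^*|h_i'|\big)\le\mu,\qquad\lambda^2\sum_i|h_i'h_i''|\le\mu .$$
The function $\lambda_h$ is a cap. These conditions imply that $z^*+\lambda h$ is feasible with gap at most $2\mu$. Hence, by Lemma 2.1,
$$\psi_i(\mu):=\max\Big\{x_i^*,\ \max_{h:\,h_i'>0}\lambda_h(\mu)h_i'\Big\}\le3n\chi\,x_i(\mu).$$

Conversely, $z(\mu)-z^*$ is a sum of at most $2n$ elementary vectors whose signs agree with its own [13]. Each summand $h$ satisfies $z^*+h\ge0$ and $|h|\le n\chi\,z(\mu)$. This gives $\lambda_h(\mu)\ge1/(2n^3\chi^2)$, and so $x_i(\mu)\le5n^4\chi^2\psi_i(\mu)$.

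By Lemma 2.5, $\Lambda(\omega,0)=O(n4^n)$ for some $\omega=O(\log2n\chi)$. Theorem 4.6 completes the proof. ∎

### 5.3. Quadratic programs with two nonzeros per column

Consider the problem
$$\min\ F(y)=\sum_{k=1}^m\Big(c_ky_k+\tfrac12p_ky_k^2\Big)\quad\text{subject to}\quad Ay=b,\quad\underline y\le y\le\bar y, \tag{QP}$$
where $p\ge0$ and the bounds may be infinite. We assume that $A$ has no zero row.

**Theorem 5.4.** *Suppose that the finite data of (QP) are integers, that each column of $A$ has at most two nonzero entries, and that an optimal solution exists. Then an exact optimal solution can be computed with $m^{O(1)}$ arithmetic operations, comparisons and square roots.*

We first prove two lemmas on *generalized networks*. Such a network is a directed multigraph with $\nu$ nodes, in which loops are allowed. Each arc $a$ has a gain $\gamma_a>0$ and a capacity $U_a(\mu)$, which is a finite-valued cap. A flow $g_a$ on $a$ takes $g_a/\gamma_a$ from the tail and delivers $g_a$ to the head. A *circulation* is a nonnegative flow that is balanced at every node. In both lemmas, "polynomial" refers to the numbers of nodes and arcs.

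All walks below have at most $2\nu$ arcs. The *gain* and the *width* of a walk $P=(a_1,\dots,a_l)$ are
$$\gamma(P)=\prod_i\gamma_{a_i},\qquad \operatorname{wd}(P)=\min_i\ U_{a_i}(\mu)\prod_{j>i}\gamma_{a_j}.$$
The width is the largest amount that $P$ can deliver when each occurrence of an arc respects its capacity. As a function of $\mu$ it is a cap. The empty walk has gain 1 and infinite width.

For capacities without the term in $\sqrt\mu$, a covering result of the following kind is proved in [3].

**Lemma 5.5.** *For each ordered pair of nodes there is a family of polynomially many walks between them with the following property. For every $\mu>0$ and every walk $P$ between them, some member $P'$ satisfies $\gamma(P')\ge\gamma(P)$ and $\operatorname{wd}(P')\ge\operatorname{wd}(P)$ at $\mu$.*

*Proof.* We treat each length separately. The walks then correspond to paths ending at a terminal node of a layered acyclic graph. Replace each arc by a chain of at most three arcs, the first of which carries the gain, so that every capacity is a single monomial. Let $N$ be the number of arcs of this graph.

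*Step 1: usable arcs.* Fix $\mu$ and a level $L\in(0,\infty]$. Call an arc *usable* if it begins a path to the terminal of width at least $L$. Every arc of such a path is itself usable.

Among the paths of usable arcs from a given node to the terminal, let $P'$ have maximum gain. We claim that $\operatorname{wd}(P')\ge L$. Indeed, let $a\in P'$, and let $Q$ be a path showing that $a$ is usable. The part of $P'$ after $a$ has gain at least that of the part of $Q$ after $a$. So the term of $a$ in $\operatorname{wd}(P')$ is at least $L$.

Taking $L=\operatorname{wd}(P)$, we see that it suffices to choose one path for each set of usable arcs that occurs. For fixed $\mu$ these sets are nested, so there are at most $N+1$ of them. This step remains valid if some capacities are infinite.

*Step 2: widest paths.* For an arc $a$, let $\Psi_a(\mu)$ be the largest width of a path from $a$ to the terminal. We show that there is a list of $O(N^3)$ monomials such that $\Psi_a$ agrees with one of them at each $\mu$.

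Restrict the graph to the paths beginning with $a$. Let $\varphi_w$ be the largest width of such a path ending at $w$. At the head of $a$ it equals $U_a$, and at later nodes
$$\varphi_w=\max_{a'=(v,w)}\min\{\gamma_{a'}\varphi_v,\ U_{a'}\}.$$
Each $\varphi_v$ is nondecreasing in $\mu$, and each $\varphi_v/\mu$ is nonincreasing. Thus, if $U_{a'}$ has exponent 0 or 1, the ratio of the two terms in the minimum is monotone. The $\mu$-axis therefore splits into at most $N+1$ intervals, on each of which every such minimum is attained by a fixed term.

Fix one of these intervals. Call $a$ a *source*, and likewise every arc of exponent 0 or 1 whose minimum is attained by its capacity. Make the capacities of the other arcs of exponent 0 or 1 infinite, and let $\widetilde{\operatorname{wd}}$ denote the resulting width. Expanding the recursion gives
$$\Psi_a=\max_{a',Q}\ \min\{U_{a'}\gamma(Q),\ \widetilde{\operatorname{wd}}(Q)\}.$$
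Here $a'$ is a source, and $Q$ is a path from its head to the terminal that contains no source.

All finite capacities on such paths are proportional to $\sqrt\mu$. Hence, in the graph without the sources, the chain of usable sets does not depend on $\mu$. By Step 1, at most $N+1$ paths $Q$ are needed for each source. This gives $O(N^2)$ monomials per interval, and $O(N^3)$ in all.

*Step 3: counting.* The monomials needed for all the functions $\Psi_a$ cross at polynomially many values of $\mu$. Between consecutive crossings, each continuous function $\Psi_a$ equals a single monomial, and the order of these functions is fixed. The usable sets have the form $\{a:\Psi_a(\mu)\ge L\}$. So only polynomially many of them occur. ∎

**Lemma 5.6.** *Fix an arc $a$, and let $f_a(\mu)$ be the maximum of $g_a$ over all circulations $g\le U(\mu)$. Within a polynomial factor independent of $\mu$, the function $f_a$ equals a maximum of polynomially many caps.*

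*Proof.* Let $a=(v,w)$. Define
$$X=\max_{C,P}\ \min\big\{(1-1/\gamma(C))\operatorname{wd}(C)\gamma(P),\ \operatorname{wd}(P)\big\},$$
where $C$ is a closed walk of gain greater than 1 and $P$ is a walk from its base point to $v$. Thus $X$ is the largest amount that one such pair can generate at $v$.

For a walk $P$ from $w$ to $v$ put $\Gamma(P)=\gamma_a\gamma(P)$, and define
$$Z=\gamma_a\max\Big\{X,\ \max_P\min\Big\{\operatorname{wd}(P),\ \frac X{1-\Gamma(P)}\Big\}\Big\},$$
where the quotient is read as $\infty$ if $\Gamma(P)\ge1$.

Negating all balance equations gives the reversed network, which has the same circulations after rescaling each arc. Let $Z'$ be the analogue of $Z$ for that network, expressed in the units of $g_a$.

These expressions are nondecreasing in the gain and the width of every walk involved. By Lemma 5.5 and distributivity,
$$\phi=\min\{U_a,Z,Z'\}$$
is a maximum of polynomially many caps. We show that $f_a$ and $\phi$ agree within a polynomial factor.

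*Lower bound.* We may assume $\phi>0$. Since $\phi\le Z$, there is a flow $g^1$ that delivers $\phi/\gamma_a$ to $v$, takes $\lambda_1\phi$ from $w$ for some $\lambda_1\in[0,1]$, and has no other imbalance. To see this, distinguish the terms in $Z$:

* If $\phi\le\gamma_aX$, generate the whole amount.
* If $Z$ is attained by $P$ with $\Gamma(P)\ge1$, deliver the whole amount along $P$.
* If $Z$ is attained by $P$ with $\Gamma(P)<1$, send $\phi$ from $w$ along $P$ and generate the missing amount $(1-\Gamma(P))\phi/\gamma_a\le X$.

At most three walks are used, so $g^1\le6\nu U$. In the same way, $\phi\le Z'$ gives a flow $g^2\le6\nu U$ that takes $\phi$ from $w$ and delivers $\lambda_2\phi/\gamma_a$ to $v$, with $\lambda_2\in[0,1]$.

By continuity, there is $t\in[0,1]$ with $t+(1-t)\lambda_2=t\lambda_1+(1-t)$. The common value $\lambda$ lies in $[\frac12,1]$. Adding $\lambda\phi$ units on $a$ to $tg^1+(1-t)g^2$ gives a circulation bounded by $(6\nu+1)U$. Hence $f_a\ge\phi/(12\nu+2)$.

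*Upper bound.* We use the decomposition theorem for generalized flows, see [17]. A circulation in a network with $N$ arcs is a sum of at most $N$ circulations of two types. The first type is a flow around a simple cycle of gain 1. The second is a sum of three flows:

* a flow around a simple cycle $C_1$ of gain greater than 1, creating excess at one node;
* a flow carrying this excess along a simple, possibly empty, path;
* a flow around a simple cycle $C_2$ of gain less than 1, absorbing it.

Decompose an optimal circulation. One of the cycle or path flows carries an amount $\varphi\ge f_a/(3N)$ on $a$. There are three cases.

* If this flow is on a cycle of gain at least 1, the rest of the cycle is a walk from $w$ to $v$ of width at least $\varphi/\gamma_a$. So $Z\ge\varphi$.
* If it is on the connecting path, then $X\ge\varphi/\gamma_a$. Again $Z\ge\varphi$.
* Suppose it is on $C_2$, which has gain $\Gamma<1$. Routing the incoming excess along $C_2$ to $v$ shows that $X\ge(1-\Gamma)\varphi/\gamma_a$. The rest of $C_2$ has width at least $\Gamma\varphi/\gamma_a$. Hence $Z\ge\max\{1-\Gamma,\Gamma\}\varphi\ge\varphi/2$.

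Thus $f_a\le6NZ$, and symmetrically $f_a\le6NZ'$. Together with $f_a\le U_a$ this gives $f_a\le6N\phi$. ∎

*Proof of Theorem 5.4.*

*Step 1: normalization.* Fix the bounds that are active at some optimal solution. The optimality conditions then form a feasible linear system in $y$ and the multiplier $\pi$ of $Ay=b$. This system has integer coefficients and at most $3m$ unknowns.

Let $\Sigma$ be 2 plus the sum of the absolute values of all finite data, and put $R=\Sigma^{3m}+1$. This takes $m^{O(1)}$ operations. By Cramer's rule, some optimal pair has all its coordinates smaller than $R$ in absolute value.

Replace the infinite bounds by $\pm R$, eliminate the fixed variables, and translate so that $\underline y=0$. For every row $i$ with $r_i=(b-A\bar y/2)_i\ne0$, add a variable with the single coefficient $\operatorname{sign}r_i$ in row $i$, range $[0,2|r_i|]$ and linear cost $R$.

The above optimal pair, extended by zeros, remains optimal, and the new variables have positive reduced costs. They therefore vanish in every optimal solution. So we may assume that $\underline y=0<\bar y<\infty$ and $A\bar y/2=b$. The number of variables has at most tripled, and we again denote it by $m$.

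*Step 2: the LCP and a starting point.* Put $n=2m$. Consider the pairs $x=(y,\bar y-y)$ and $s=(s^-,s^+)$ that satisfy
$$Ay=b,\qquad s^--s^+=c+py-A^T\pi\quad\text{for some }\pi.$$
They form an $n$-dimensional affine space. Its directions satisfy $\Delta x^T\Delta s=\sum_kp_k\Delta y_k^2\ge0$, which is (1) with $\kappa=0$. Its nonnegative complementary points give the optimal solutions of (QP).

By the proof of Lemma 2.2 with $z=\mathbf e$, the sum of the upper and lower halves of a spanning matrix $G$ is nonsingular. Expanding its determinant by rows yields a basis that contains exactly one index of each pair $\{i,n+i\}$. After exchanging some $x_i$ with $s_i$, the problem thus has the form (LCP). The exchange need not be computed, because Algorithm 3.1 uses only the affine space.

Take $y=\bar y/2$, $\pi=0$ and $\hat c=c+p\bar y/2$, and put
$$\mu^0=1+\tau^{-1}\sum_k\bar y_k|\hat c_k|,\qquad s^-=\frac{2\mu^0}{\bar y}+\max\{\hat c,0\},\qquad s^+=\frac{2\mu^0}{\bar y}+\max\{-\hat c,0\}.$$
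This point lies in $\mathcal N(\tau,\mu^0)$.

*Step 3: the shape of the central path.* Let $y^*$ be optimal, with reduced cost vector $c^*$. For feasible $y=y^*+h$ we have
$$F(y)-F(y^*)=\sum_k\Big(c_k^*h_k+\tfrac12p_kh_k^2\Big),\qquad c_k^*h_k\ge0\ \text{ for all } k. \tag{8}$$
Convexity of $F$ at the central point gives
$$F(y)\ge F(y(\mu))+\mu\sum_{i=1}^n\frac{x_i}{x_i(\mu)}-n\mu . \tag{9}$$

Let $H(\mu)$ be the set of vectors $h$ with
$$Ah=0,\qquad-y^*\le h\le\bar y-y^*,\qquad|c_k^*h_k|\le\mu,\quad p_kh_k^2\le\mu\quad\text{for all }k.$$
Let $f_i(\mu)$ be the maximum over $H(\mu)$ of $h_k$ if $x_i=y_k$, and of $-h_k$ if $x_i=\bar y_k-y_k$.

For $h\in H(\mu)$, (8) gives $F(y^*+h)-F(y^*)\le n\mu$. Then (9) yields $x_i^*+f_i(\mu)\le2n\,x_i(\mu)$. Conversely, (9) with $y=y^*$ gives $F(y(\mu))-F(y^*)\le n\mu$, so $(y(\mu)-y^*)/(2n)\in H(\mu)$ by (8). Hence $x_i(\mu)\le x_i^*+2nf_i(\mu)$. Thus $x_i(\mu)$ is within a factor $O(n)$ of $\max\{x_i^*,f_i(\mu)\}$.

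*Step 4: passage to a network.* Fix $i$. Write each $h_k$ as a difference of two nonnegative variables. For the objective coordinate, keep only the variable that is being maximized. Delete the variables with upper bound zero; if the objective variable is among them, then $f_i=0$. Every remaining upper bound is a finite-valued cap.

We now apply Hochbaum's doubling [7]. For each row, add a negated copy, so that every nonzero entry appears once with each sign. Split each column into two columns, each with the original upper bound, so that each new column receives one of the two copies of every original entry. If there are two original entries, do this so that each new column has one positive and one negative entry.

A solution of the original system gives a solution of the new one by assigning the same value to both columns. Conversely, subtracting the two copies of each row shows that averaging the two columns gives a solution of the original system. So $f_i$ is within a factor 2 of the larger of the maxima of the two objective columns.

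After scaling, the new columns are the arcs of a generalized network of size $O(m)$. Columns with at most one nonzero entry become loops of gain $2$, $\frac12$ or $1$. Lemmas 5.6 and 2.5 now give $\Lambda(\omega,0)=m^{O(1)}$ for some $\omega=O(\log 2m)$. Theorem 4.6 with $\kappa=0$ and $\epsilon=0$ completes the proof. ∎

Theorem 5.4 also covers the Euclidean projection of an integer point $b$ onto a nonempty polyhedron $\{w:A^Tw\le c\}$ with integer data and at most two variables per inequality. Indeed, the projection is the optimal $w$ in
$$\min\{c^Ty+\tfrac12\|w\|^2:\ Ay+w=b,\ y\ge0\}.$$

## 6. Conclusions and further research

We have given a PC IPA for $P_*(\kappa)$-LCPs whose iteration count is controlled by how often the coordinates of the central path switch between the orders $1$, $\sqrt\mu$ and $\mu$. Among feasible methods that move along segments inside a fixed wide neighbourhood, no choice of search direction can improve on it by more than a factor polynomial in $n$ and $\kappa$, on any instance. For separable convex QPs with two nonzeros per column, the number of switches is polynomial.

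Several questions remain open. The factor $1+4\kappa$ in the number of Newton steps comes only from the corrector steps. The analysis needs only that they return to $\mathcal N(\tau,\mu)$ and decrease $\log\mu$ by 1, so it would be natural to try the method of [10] in their place. Our results do not give a polynomial algorithm for all sufficient LCPs. Strong polynomiality of Theorem 5.4 in the Turing model would require rounding the iterates and the square roots; for LP, rounding of the iterates is carried out in [4]. Finally, by Theorem 4.6, any further class of LCPs with polynomially bounded $\kappa$, $\omega$ and $\Lambda(\omega,0)$ can be solved from a well-centered point in polynomially many operations.
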